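# The Optimal Rate per Inner Product of Kaczmarz-Type Methods for Wigner Linear Systems with Multiple Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy, randomized and semi-randomized Kaczmarz methods differ in how they choose working rows. Wu and Chang asked how the rows should be chosen when there are several right-hand sides. We answer this question for one random model, with work measured in inner products. The Gram matrix $AA^T$ is a shifted Gaussian Wigner matrix of order $m\to\infty$, the condition number of $A$ tends to a fixed $\kappa>1$, and there are $k=o(m)$ orthonormal right-hand sides. Let $g=(\kappa-1)/(\kappa+1)$, and let $\lambda>0$ solve $g^2(e^\lambda-1)=\lambda$. For fixed $\tau$, every adaptive randomized method that uses $\tau mk$ inner products, or arbitrary linear measurements of $AA^T$, has squared relative error at least $c(\kappa)e^{-\lambda\tau}$ with high probability. The cyclic Kaczmarz method with relaxation parameter $1+g^2$ attains the exponent $\lambda$. In this model, therefore, neither greedy selection nor coupling of the right-hand sides improves the exponent. Simple random sampling at a fixed ratio and block conjugate gradients both have a strictly smaller exponent, at most about $\lambda/2$ for large $\kappa$.

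## 1. Introduction

We study the consistent linear system
$$AX=B,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{m\times k}.\tag{1.1}$$
Let $a_i^T$ be the $i$-th row of $A$. For a column $x$ of $X$ with right-hand side $b$, a Kaczmarz step with working row $i$ and relaxation parameter $\omega$ is
$$x\leftarrow x+\omega\,\frac{b_i-a_i^Tx}{a_i^Ta_i}\,a_i .\tag{1.2}$$

Many rules for choosing $i$ have been proposed. Strohmer and Vershynin [20] draw it at random, and Bai and Wu [3] favor large residuals. Needell and Tropp [15] project onto blocks of rows. Lee and Sidford [13] add momentum, and Dereziński et al. [10] combine momentum with blocks. Jiang et al. [12] avoid the full residual by searching only a simple random sample of rows. Wu and Chang [22] extended this idea to blocks and to $k>1$, and they identified the efficient choice of rows for multiple systems as an open problem.

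A rule that inspects more residuals may need fewer steps, so rules should be compared by the number of inner products they compute. Three questions then arise. What is the best rate per inner product? Which rule attains it? Can $k$ systems share the work, as they sometimes do in block conjugate gradients [16]? The related comparison of row-action methods with conjugate gradients (CG) is posed in [1, §2.3].

Lower bounds against all randomized algorithms are known when the matrix is accessed through full matrix-vector products [6, 9, 18]. They do not give the cost of row-action methods, which may change the vector after every component. For scalar queries, Lee and Sidford [13] proved optimality up to a constant within a restricted class of coordinate methods, and Childs et al. [8] treated exact solution over finite fields.

In this work we answer the three questions for the Wigner systems of Assumption 2.2. There $\kappa$ is fixed, $m\to\infty$, and $B$ has $k=o(m)$ orthonormal columns. Define $g$ and $\lambda>0$ by
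$$g=\frac{\kappa-1}{\kappa+1},\qquad g^2\,\frac{e^\lambda-1}{\lambda}=1 .\tag{1.3}$$
Write $X=A^TY$. For fixed $s,\tau,\eta,j$, the squared relative error of $Y$ obeys the following bounds, up to terms that vanish in probability.

* After $s$ cyclic sweeps with $\omega=1+g^2$, which cost $smk$ inner products, it is at most $e^{-\lambda(s-1)}$ (Theorem 3.1).
* After $\tau mk$ inner products chosen by any method, it is at least $g^2e^{-\lambda\tau}$ (Theorem 3.2).
* After $j$ iterations of any method with simple random sampling at ratio $\eta$, it is at least $g^2(1-\eta+\eta g^2)^j$ (Theorem 3.4).

Since $g^2>e^{-\lambda}$, no method gains two full sweeps on the cyclic one in this error measure. The same exponents hold for the error of $X$.

Several ingredients have earlier sources. The value $1+g^2$ is Young's SOR parameter [23], although his theory concerns consistently ordered matrices and does not cover ours. Conditioning a Gaussian matrix on adaptive queries is standard [4, 19], and so are non-backtracking path expansions [11]. Bayesian arguments give exact optimality among first-order methods with full products [7]. Sequential and round-robin updates have been studied for approximate message passing [14, 17]. The main new ingredient here is a log-determinant potential that controls arbitrary scalar queries for all right-hand sides at once.

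Section 2 describes the methods and the random systems. Section 3 proves the three theorems, Section 4 compares the rates, and Section 5 concludes.

We write $|\cdot|$, $\|\cdot\|$ and $|\cdot|_*$ for the Frobenius, spectral and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Constants $C$ may depend on the fixed parameters, but not on $m$, $k$ or $B$. "With high probability" means with probability tending to one. The symbol $o_P(1)$ denotes a term tending to zero in probability. The symbol $o_1(r)$ denotes a random scalar or matrix whose absolute value or nuclear norm has expectation $o(r)$.

## 2. Inner-product methods and Wigner systems

In this section we fix the cost model and the test problem. Throughout, $A$ has full row rank, and
$$M=AA^T,\qquad Y_\star=M^{-1}B,\qquad X_\star=A^TY_\star=A^\dagger B .$$

### 2.1. Inner-product methods

We first recall the method of Wu and Chang for (1.1).

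> **Algorithm 1** (semi-randomized Kaczmarz method for multiple right-hand sides [22]).
>
> Start from $X=0$. For $j=1,2,\dots$:
> 1. Draw a simple random sample $\Omega_j$ of $\lceil\eta m\rceil$ rows.
> 2. For each column of $X$, compute the residuals in the rows $\Omega_j$.
> 3. For each column, apply (1.2) with $\omega=1$ to the sampled row of largest normalized residual.

Every iterate has the form $x=A^Ty$, and $a_i^Tx=e_i^TMy$. More generally, the inner product of any two combinations of rows is a linear function of $M$.

**Definition 2.1.** An *inner-product method* is given $B$ and the row norms of $A$. It makes *queries*: it chooses a symmetric matrix $W$ and receives the exact value of $\langle W,M\rangle$. Finally it outputs $Y$, which represents $X=A^TY$. The queries and the output are arbitrary measurable functions of the earlier answers and of independent random bits. Only queries are counted.

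The method uses *simple random sampling at ratio $\eta$* if each iteration has the following form. It draws a fresh sample $\Omega_j$ as in Algorithm 1 and chooses $O(k)$ vectors $y$. It queries $e_i^TMy$ for these $y$ and all $i\in\Omega_j$. It may then make $o(mk)$ arbitrary further queries.

The greedy, block, averaged and accelerated Kaczmarz methods that use only inner products and linear combinations of rows are inner-product methods. Algorithm 1 uses simple random sampling. So do Algorithms 3 and 4 of [22] with block size $o(\sqrt m)$, and so does block CG for $MY=B$, with $\eta=1$. Methods that inspect individual entries of $A$ are outside the model.

We measure accuracy by
$$\mathrm{err}_Y=\frac{|Y-Y_\star|^2}{|Y_\star|^2},\qquad \mathrm{err}_X=\frac{|X-X_\star|^2}{|X_\star|^2}.$$
Each is at most $\mathrm{cond}(A)^2$ times the other.

### 2.2. Wigner systems

Let $H$ be a symmetric $m\times m$ matrix from the Gaussian orthogonal ensemble, normalized so that $\langle W,H\rangle\sim N(0,2|W|^2/m)$ for symmetric $W$. Its off-diagonal entries have variance $1/m$. Put
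$$z=g+g^{-1}>2,\qquad a=\frac{g^2}{1-g^2}.$$

**Assumption 2.2.** The number $\kappa>1$ is fixed, $m\to\infty$, and $k=o(m)$. The matrix $B$ is deterministic with $B^TB=I$, and $M=I-H/z$.

We use three standard facts [2, 5].

1. The extreme eigenvalues of $H$ tend to $\pm2$ in probability. Its expected spectral distribution tends to the semicircle law, under which $(z-x)^{-1}$ and $(z-x)^{-2}$ have means $g$ and $a$.
2. A 1-Lipschitz real function of a Gaussian vector with covariance at most $\sigma^2I$ has variance at most $\sigma^2$. It deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2\sigma^2}$. For standard normal $\xi$ and Lipschitz $h$, the Poincaré inequality $\mathbb E|h(\xi)-\mathbb Eh(\xi)|^2\le\mathbb E|h'(\xi)|^2$ holds.
3. A Lipschitz function on $\mathbb R$ is Lipschitz on symmetric matrices in the Frobenius norm, with the same constant.

By the first fact, $M$ is positive definite with high probability, and $\mathrm{cond}(A)\to\kappa$. One may take $A=M^{1/2}$.

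Let $z'=(2+z)/2$. Let $f(x)=(z-x)^{-1}$ on $[-z',z']$, extended continuously by constants, and put $G=f(H)$. Then $G=(zI-H)^{-1}$ with high probability.

**Lemma 2.3.** *Under Assumption 2.2, $\mathbb EG=(g+o(1))I$ and $\|B^TG^2B-aI\|=o_P(1)$.*

*Proof.* By orthogonal invariance, $\mathbb EG$ and $\mathbb EG^2$ are multiples of $I$, and the multiples tend to $g$ and $a$. For a unit vector $v$, the bounded Lipschitz function $|GBv|$ therefore differs from $\sqrt a$ by more than a fixed $\delta$ with probability at most $2e^{-cm}$, for large $m$. A union bound over a $1/4$-net of the unit sphere, of size at most $9^k$, completes the proof. ∎

## 3. The optimal rate per inner product

In this section we analyze the cyclic method, prove that no method has a larger exponent, and then turn to simple random sampling.

### 3.1. The over-relaxed cyclic method

> **Algorithm 2** (over-relaxed cyclic Kaczmarz method for multiple right-hand sides).
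>
> **Input:** $A$, $B$, $\kappa$, and the number of sweeps $s$. **Output:** $X$.
> 1. Set $X=0$ and $\omega=1+g^2$.
> 2. Repeat $s$ times: for $i=1,\dots,m$, apply (1.2) with row $i$ to every column of $X$.

**Theorem 3.1.** *Under Assumption 2.2, for every fixed $s\ge1$, Algorithm 2 makes $smk$ queries and achieves*
$$\mathrm{err}_Y\le e^{-\lambda(s-1)}+o_P(1).$$

*Proof.* Write $H=L+\Lambda+L^T$, with $\Lambda$ diagonal and $L$ strictly lower triangular. Fix a column $b$ of $B$; all estimates will be uniform in $b$. Let $zu_s$ be the corresponding column of $Y$ after $s$ sweeps, and let $u_\infty=(zI-H)^{-1}b$. Since $\omega=gz$, we have $u_0=0$ and
$$K(u_s-u_{s-1})=gb-\big((1+g^2)I-gH\big)u_{s-1},\qquad K=I-\Lambda/z-gL.\tag{3.1}$$
For a small fixed $\delta$, let $\mathcal G=\{\|H\|\le2+\delta,\ \|\Lambda\|\le\delta\}$. This set is convex and has probability tending to one. On $\mathcal G$ the symmetric part of $K$ is at least $(1-g)I/2$. Hence $\|K^{-1}\|\le C$ there, and also $\|(zI-H)^{-1}\|\le C$.

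*Step 1: paths.* A path is a sequence $(i_0,\dots,i_d)$ of distinct indices, and a descent is a step with $i_l<i_{l-1}$. For $s\in\{0,1,\dots,\infty\}$ define
$$p_{d,s}=\sum b_{i_0}H_{i_0i_1}\cdots H_{i_{d-1}i_d}\,e_{i_d},$$
where the sum is over paths with fewer than $s$ descents. Put $p_{-1,s}=0$.

The terms of two walks are uncorrelated unless the walks have the same last vertex and the same edges of odd multiplicity. These data determine a path, so $\mathbb E|p_{d,s}|^2\le1$. We claim that for fixed $d$ and $s\ge1$,
$$Lp_{d,s}+L^Tp_{d,s-1}=p_{d+1,s}+p_{d-1,s-1}+O(m^{-1/2})\quad\text{in }L^2.\tag{3.2}$$
The left side sums over paths of length $d$ followed by one more step, with fewer than $s$ descents in total. There are three cases.

* The last step reaches a new vertex. These terms give $p_{d+1,s}$.
* The last step returns to $i_{d-1}$. Exactly one of the last two steps is then a descent. We obtain the terms of $p_{d-1,s-1}$, each multiplied by $\sum_lH_{i_{d-1}l}^2$, where $l$ runs over the vertices off that path. This factor is even in every entry of $H$, is independent of the path's edges, and equals $1+O(m^{-1/2})$ in $L^2$. The errors of different paths are uncorrelated.
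* The last step returns to an earlier vertex. Such a walk has $d+1$ distinct edges. There are $O(m^d)$ such walks from each starting vertex, and each is correlated with a bounded number of others. Their sum has second moment $O(1/m)$.

This proves (3.2).

*Step 2: comparison with the iterates.* Put $\tilde u_s=\sum_{d=0}^Dg^{d+1}p_{d,s}$. Multiplying (3.2) by $g^{d+2}$ and summing gives
$$(I-gL)\tilde u_s-(gL^T-g^2I)\tilde u_{s-1}=gb,$$
up to a remainder of $L^2$ norm at most $Cg^D+o(1)$. Also $\mathbb E|\Lambda\tilde u_s|^2=O(1/m)$, by independence. Thus $\tilde u_s$ satisfies (3.1), and $\tilde u_\infty$ satisfies $(zI-H)u=b$, up to remainders of the same order. By induction on $s$,
$$\mathbb E\,1_{\mathcal G}\big(|u_s-\tilde u_s|^2+|u_\infty-\tilde u_\infty|^2\big)\le Cg^{2D}+o(1),\tag{3.3}$$
with $C$ independent of $D$.

*Step 3: counting descents.* Fix $i_0$, and choose $i_1,\dots,i_d$ independently and uniformly. The gaps $((i_l-i_{l-1})\bmod m)/m$ are independent, and each is stochastically smaller than a uniform variable on $[0,1]$. Their sum is the number of descents plus $(i_d-i_0)/m$.

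Let $S_d$ be the partial sums of independent uniform variables on $[0,1]$, and let $\nu=\min\{d:S_d>s-1\}$. Since different paths are uncorrelated,
$$\mathbb E|\tilde u_\infty-\tilde u_s|^2\le\sum_{d\ge0}g^{2d+2}\,\mathbb P(S_d>s-1)=a\,\mathbb Eg^{2\nu}.$$
By (1.3), $g^{2d}e^{\lambda S_d}$ is a positive martingale with mean one. Optional stopping gives $\mathbb Eg^{2\nu}\le e^{-\lambda(s-1)}$.

Now sum over the columns, and in (3.3) let $m\to\infty$ and then $D\to\infty$. For $\varphi=|Y-Y_\star|/(z\sqrt k)$ we obtain
$$\mathbb E\,1_{\mathcal G}\varphi^2\le ae^{-\lambda(s-1)}+o(1).$$
By (3.1), $\varphi$ is a bounded $C$-Lipschitz function of $H$ on $\mathcal G$. It extends to such a function on all symmetric matrices, and the extension has variance $O(1/m)$. Hence $\varphi^2\le ae^{-\lambda(s-1)}+o_P(1)$. Finally, $|Y_\star|^2/(z^2k)=a+o_P(1)$ by Lemma 2.3. ∎

### 3.2. A lower bound for single and multiple right-hand sides

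The following theorem is our main result.

**Theorem 3.2.** *Under Assumption 2.2, for every fixed $\tau\ge0$, every inner-product method that makes at most $\tau mk$ queries has*
$$\mathrm{err}_Y\ge g^2e^{-\lambda\tau}-o_P(1).$$

The proof follows the conditional mean of the solution. We may fix the random bits, because all estimates are uniform over deterministic methods.

Regard the row norms as the first $m$ queries, $W_t=e_te_t^T$. Orthonormalize each later query against the earlier ones, which does not change what the method knows. Record a dependent or unused query as $W_t=0$. There are then $N=m+\lfloor\tau mk\rfloor$ steps. Let $\mathcal F_t$ be the information after $t$ steps, with conditional expectation $\mathbb E_t$. Note that $W_t$ is $\mathcal F_{t-1}$-measurable.

Put $\sigma^2=2/m$ and $\xi_t=\langle W_t,H\rangle/\sigma$. Orthogonal components of $H$ are independent, so induction on $t$ gives two facts. Given $\mathcal F_{t-1}$, the variable $\xi_t$ is standard normal if $W_t\ne0$. Given $\mathcal F_t$, the matrix $H$ is distributed as $\sigma\sum_{r\le t}\xi_rW_r$ plus the projection of an independent copy of $H$ onto $\{W_1,\dots,W_t\}^\perp$.

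Fix $\theta>0$, and let $Q$ be the Frobenius projection of $GB$ onto the convex set $\{\|Q\|^2\le a+\theta\}$. Both $G$ and $Q$ are $C$-Lipschitz functions of $H$. By Lemma 2.3, the open event
$$\mathcal E=\{\|H\|<z',\ \|GB\|^2<a+\theta\}$$
has probability tending to one. On $\mathcal E$ we have $Q=Y_\star/z$, and the derivative of $Q$ in the direction $W$ is $\partial_WQ=GWQ$. Define
$$Q_t=\mathbb E_tQ,\qquad \Delta_t=Q_t-Q_{t-1},\qquad V_t=\sqrt2\,W_tQ_{t-1}.$$
Then $\|Q_t\|^2\le a+\theta$, $|V_t|\le C$ and $\sum_t\mathbb E|\Delta_t|^2\le Ck$. Lemma 2.3 gives $|Q_0-gB|^2=o(k)$ and $|Q|^2=ak+o_1(k)$.

We use two inequalities repeatedly. For $\mathcal F_t$-measurable $Z$ of the appropriate size,
$$\mathrm{Var}_t\langle Z,Q\rangle\le C|Z|^2/m,\qquad \mathrm{Var}_t\langle Z,G\rangle\le C|Z|^2/m.\tag{3.4}$$
For any matrices $Z,Z'$ with $m$ rows, Bessel's inequality applied to each entry gives
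$$\sum_t|Z^TW_tZ'|^2\le|Z|^2|Z'|^2.\tag{3.5}$$

The output $Y$ is $\mathcal F_N$-measurable, so $\mathbb E_N|Q-Y/z|^2\ge\mathbb E_N|Q|^2-|Q_N|^2$. Moreover, $|Q-Y/z|$ has conditional variance $O(1/m)$. Therefore
$$\mathrm{err}_Y\ge1-\frac{|Q_N|^2}{ak}-o_P(1).\tag{3.6}$$

**Lemma 3.3.** *For any number of steps $N=O(mk)$, the following hold.*

(a) $\Delta_t=g\,m^{-1/2}\xi_tV_t+R_t$, *where* $\sum_t\mathbb E|R_t|^2=o(k)$.

(b) $\sum_t\sum_{r\le t}\mathbb E|W_r\Delta_t|^2=\sum_r\mathbb E|W_r(Q_N-Q_{r-1})|^2=O(k^2)$.

(c) $\sum_t\mathbb E|Q_{t-1}^T\Delta_t|^2=o(k)$.

(d) $Q_N^TQ_N=g^2I+\dfrac{2g^2}{m}\sum_tQ_N^TW_t^2Q_N+o_1(k)$.

*Proof.* (a) Given $\mathcal F_{t-1}$, the matrix $Q_t$ is a Lipschitz function of $\xi_t$ with derivative $\sigma\,\mathbb E_t\partial_{W_t}Q$ almost everywhere. Since $\mathbb E_{t-1}R_t=0$, the Poincaré inequality gives
$$\mathbb E|R_t|^2\le\sigma^2\,\mathbb E\big|\mathbb E_t\partial_{W_t}Q-gW_tQ_{t-1}\big|^2\le\frac Cm\Big(\mathbb P(\mathcal E^c)+\mathbb E|\Delta_t|^2+\mathbb E\big|\mathbb E_t[(G-gI)W_tQ]\big|^2\Big).$$
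The first two terms contribute $o(k)$ after summation. In the third, Jensen's inequality lets us replace $\mathbb E_t$ by $\mathbb E_N$. With $G_t=\mathbb E_tG$,
$$\mathbb E_N[(G-gI)W_tQ]=(G_N-gI)W_tQ_N+\mathbb E_N[(G-G_N)W_tQ].$$

Given $\mathcal F_{t-1}$, the matrix $G_t$ is $C\sigma$-Lipschitz in $\xi_t$. Hence
$$\mathbb E|G_N-gI|^2\le|G_0-gI|^2+CN/m=o(m).$$
By (3.5), the squared norms of the first summands have expected total $o(mk)$.

For the second summands, Bessel's inequality gives
$$\sum_t\big|\mathbb E_N[(G-G_N)W_tQ]\big|^2\le\sum_{i,j}\big|\mathbb E_N[(G-G_N)Q_{ij}]\big|^2\le\frac Cm\sum_{i,j}\mathbb E_NQ_{ij}^2\le\frac{Ck}m .$$
The middle inequality follows by pairing with a unit matrix $Z$ and using Cauchy–Schwarz and (3.4). This proves (a).

(b) The equality is the orthogonality of martingale increments. Applying (3.4) to each entry, the $r$-th term is at most $\mathbb E|W_r(Q-Q_{r-1})|^2\le Ck/m$.

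(c) By (a), it suffices to show that $\sum_t\mathbb E|Q_{t-1}^TW_tQ_{t-1}|^2=O(k^2)$. With $F=Q-Q_{t-1}$,
$$Q_{t-1}^TW_tQ_{t-1}=\mathbb E_{t-1}[Q^TW_tQ]-\mathbb E_{t-1}[F^TW_tF].$$
By Jensen's inequality and (3.5), the first terms contribute at most $\mathbb E|Q|^4=O(k^2)$. For a symmetric $k\times k$ matrix $Z$ with $|Z|=1$, diagonalize $Z$ and $W_t$ and use (3.4) to get
$$\big|\langle Z,\mathbb E_{t-1}[F^TW_tF]\rangle\big|\le\frac Cm|Z|_*|W_t|_*\le C\sqrt{k/m}.$$
So the second terms contribute $O(Nk/m)=O(k^2)$.

(d) Expand
$$Q_N^TQ_N=Q_0^TQ_0+\sum_t(Q_{t-1}^T\Delta_t+\Delta_t^TQ_{t-1})+\sum_t\Delta_t^T\Delta_t .$$
The first term is $g^2I+o_1(k)$. The second is a martingale whose squared Frobenius norm has mean $o(k)$ by (c). As it is a $k\times k$ matrix, it is $o_1(k)$.

For the third term, apply $|Z^TZ-Z'^TZ'|_*\le|Z-Z'|(|Z|+|Z'|)$ to matrices stacked over $t$. By (a),
$$\sum_t\Delta_t^T\Delta_t=\frac{g^2}m\sum_t\xi_t^2V_t^TV_t+o_1(k).$$
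Replacing $\xi_t^2$ by $1$ changes this by a martingale of second moment $O(N/m^2)=o(1)$. By (b), replacing $V_t$ by $\sqrt2W_tQ_N$ then changes it by $o_1(k)$. ∎

*Proof of Theorem 3.2.* Put $a'=a+2\theta$ and
$$C_t=a'I-Q_t^TQ_t\succeq\theta I .$$
By (3.6), this matrix measures the remaining error. For $U\in\mathbb R^{m\times k}$ with $\|U\|^2\le a+\theta$, define a self-adjoint operator on $\mathbb R^{m\times k}$ by
$$\mathcal P_t(U)Z=a'Z+UZ^TU-2\sum_{r\le t}\langle W_rU,Z\rangle W_rU .$$
If the sum ran over a full orthonormal basis of the symmetric matrices, twice the sum would equal $ZU^TU+UZ^TU$. Consequently
$$\theta|Z|^2\le\langle Z,Z(a'I-U^TU)\rangle\le\langle Z,\mathcal P_t(U)Z\rangle\le2a'|Z|^2.\tag{3.7}$$
We estimate the total decrease of $\ln\det\mathcal P_t(Q_t)$ in two ways. Define
$$\Gamma=\ln\det\mathcal P_0(Q_0)-\ln\det\mathcal P_N(Q_N),\qquad \ell=\frac1k\ln\frac{\det C_0}{\det C_N},\qquad x_t=\mathrm{tr}(V_tC_{t-1}^{-1}V_t^T).$$
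Note that $0\le x_t\le C$.

*Step 1: adding a query.* The operators $\mathcal P_{t-1}(Q_{t-1})$ and $\mathcal P_t(Q_{t-1})$ differ by the rank-one term $\langle V_t,\cdot\rangle V_t$. By (3.7),
$$\frac{\det\mathcal P_{t-1}(Q_{t-1})}{\det\mathcal P_t(Q_{t-1})}=1+\langle V_t,\mathcal P_t(Q_{t-1})^{-1}V_t\rangle\le1+x_t .$$

*Step 2: receiving the answer.* Let $\mathcal L(U)$ be the map $c\mapsto\sum_{r\le t}c_rW_rU$ on $\mathbb R^t$. Then $\|\mathcal L(U)\|\le\|U\|$ and $|\mathcal L(U)|^2=\sum_{r\le t}|W_rU|^2$. The difference $\mathcal K=\mathcal P_t(Q_t)-\mathcal P_t(Q_{t-1})$ acts by
$$\mathcal KZ=\Delta_tZ^TQ_t+Q_{t-1}Z^T\Delta_t-2\big[\mathcal L(\Delta_t)\mathcal L(Q_t)^*+\mathcal L(Q_{t-1})\mathcal L(\Delta_t)^*\big]Z .$$
Split it as $\mathcal K_1+\mathcal K_2$, where $\mathcal K_1$ is linear and $\mathcal K_2$ is quadratic in $\Delta_t$. Put
$$\epsilon_t=k|\Delta_t|^2+2\sum_{r\le t}|W_r\Delta_t|^2 .$$
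The map $Z\mapsto UZ^TU'$ has Frobenius norm $|U||U'|$ and nuclear norm $|U|_*|U'|_*$. It follows that
$$|\mathcal K|^2+|\mathcal K_1|^2\le C\epsilon_t,\qquad |\mathcal K_2|_*\le\epsilon_t .$$
Both operators in the definition of $\mathcal K$ are at least $\theta I$, so Taylor's formula gives
$$\ln\det\mathcal P_t(Q_t)-\ln\det\mathcal P_t(Q_{t-1})\ge\mathrm{tr}\big(\mathcal P_t(Q_{t-1})^{-1}\mathcal K_1\big)-C\epsilon_t .$$
By Lemma 3.3(b), $\sum_t\mathbb E\epsilon_t=O(k^2)=o(mk)$. The trace terms are martingale differences with total variance at most $Cmk\sum_t\mathbb E\epsilon_t=o(m^2k^2)$. Together with Step 1, this yields
$$\Gamma\le\sum_t\ln(1+x_t)+o_1(mk).\tag{3.8}$$

*Step 3: the decrease of $C_t$.* By concavity of $\ln\det$,
$$k\ell\ge\sum_t\mathrm{tr}\big(C_{t-1}^{-1}(C_{t-1}-C_t)\big)=\sum_t2\,\mathrm{tr}(C_{t-1}^{-1}Q_{t-1}^T\Delta_t)+\sum_t\mathrm{tr}(\Delta_tC_{t-1}^{-1}\Delta_t^T).$$
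The first sum on the right is a martingale of variance $o(k^2)$, by Lemma 3.3(c). In the second, use Lemma 3.3(a) and replace $\xi_t^2$ by $1$ as before. We obtain
$$g^2\sum_tx_t\le mk\,\ell+o_1(mk).\tag{3.9}$$

*Step 4: the endpoints.* The map $Z\mapsto Q_0Z^TQ_0$ has rank at most $k^2$, and $|Q_0^TQ_0-g^2I|_*=o(k)$. Hence
$$\ln\det\mathcal P_0(Q_0)=mk\ln a'+O(k^2),\qquad \ln\det C_0=k\ln(a'-g^2)+o(k).$$
Partition $\mathcal P_N(Q_N)$ into $k\times k$ blocks according to the rows of $Z$. The average of its $m$ diagonal blocks is
$$\bar P=a'I+\frac1mQ_N^TQ_N-\frac2m\sum_tQ_N^TW_t^2Q_N=g^{-2}C_N+\Big(1-\frac{a'}a\Big)I+o_1(k),$$
where we used Lemma 3.3(d). Since $a'>a$ and $C_N\succeq\theta I$, Fischer's determinant inequality and concavity give
$$\ln\det\mathcal P_N(Q_N)\le m\ln\det\bar P\le m\ln\det(g^{-2}C_N)+o_1(mk).$$
Therefore
$$\Gamma\ge mk(\ell-\delta_\theta)-o_1(mk),\qquad \delta_\theta=\ln\frac{a'-g^2}{g^2a'} .\tag{3.10}$$
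Because $a-g^2=g^2a$, we have $\delta_\theta\to0$ as $\theta\to0$.

*Step 5: conclusion.* Let $\beta=e^{-\lambda}/g^2=(1-e^{-\lambda})/\lambda<1$. The tangent to $\ln(1+x)$ at $x=e^\lambda-1=\lambda/g^2$ gives
$$\ln(1+x)\le(1-\beta)\lambda+\beta g^2x .$$
We use this bound in (3.8) for the at most $\tau mk$ counted queries. For the free queries we use $\ln(1+x)\le x$ and
$$\sum_{t\le m}\mathbb Ex_t\le C\sum_{t\le m}\mathbb E|e_t^TQ|^2=O(k).$$
Then (3.8)–(3.10) give $\ell-\delta_\theta\le(1-\beta)\lambda\tau+\beta\ell+o_P(1)$. That is,
$$\ell\le\lambda\tau+\frac{\delta_\theta}{1-\beta}+o_P(1).$$
By the arithmetic-geometric mean inequality, $\mathrm{tr}\,C_N/k\ge(1-o(1))\,g^2a\,e^{-\ell}$. Since $|Q_N|^2=a'k-\mathrm{tr}\,C_N$, inequality (3.6) yields
$$\mathrm{err}_Y\ge g^2\exp\Big(-\lambda\tau-\frac{\delta_\theta}{1-\beta}\Big)-\frac{2\theta}a-o_P(1).$$
As $\theta>0$ is arbitrary, the theorem follows. ∎

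The condition $k=o(m)$ cannot be dropped. If $k\ge cm$, then $mk/(2c)$ queries determine $M$ and give the exact solution.

### 3.3. Methods with simple random sampling

For the framework of [12, 22], Lemma 3.3 gives a stronger bound. It holds however the sampled residuals are used.

**Theorem 3.4.** *Under Assumption 2.2, fix $\eta\in(0,1]$ and an integer $j\ge0$. After $j$ iterations, every method with simple random sampling at ratio $\eta$ has*
$$\mathrm{err}_Y\ge g^2(1-\eta+\eta g^2)^j-o_P(1).$$

*Proof.* Condition on the samples and use the notation of Section 3.2. After padding with zero queries, iteration $l$ ends at a deterministic step $t_l=O(mk)$, with $t_0=m$. Put $N=t_j$ and $\alpha_l=|Q_{t_l}|^2/k$.

Let $\Pi_l$ be the projector onto the span of the vectors chosen in iterations $1,\dots,l$, with $\Pi_0=0$. For $l\ge1$ it is $\mathcal F_{t_{l-1}}$-measurable and has rank $O(k)$. By (3.4), $\mathbb E|\Pi_l(Q_N-Q_{t_{l-1}})|^2=O(k^2/m)$. Hence
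$$|\Pi_lQ_N|^2\le k\alpha_{l-1}+o_1(k).\tag{3.11}$$
Let $l(i)\le j$ be the last iteration in which row $i$ was sampled, with $l(i)=0$ if there is none. We claim that
$$2\sum_{t\le N}|W_tQ_N|^2\le\sum_{i=1}^m|\Pi_{l(i)}Q_N|^2+o(mk).\tag{3.12}$$

The left side is the trace of the bounded nonnegative form $W\mapsto2|WQ_N|^2$ on the span of the queries. We may therefore enlarge this span, and we may discard $o(mk)$ dimensions at a cost of $o(mk)$. Apart from the further queries, the span is contained in the space of matrices
$$W=\tfrac12(Z+Z^T)+\Lambda,$$
where $\Lambda$ is any diagonal matrix and row $i$ of $Z$ lies in the range of $\Pi_{l(i)}$.

Let $P$ be the projector onto the sum of the ranges of $\Pi_j$ and $Q_N$. Then $Z=ZP$, and $P$ has rank $O(k)$. Impose $PZ=0$, and impose $\Lambda_{ii}=0$ whenever $P_{ii}>\sqrt{k/m}$. These are $O(k^2+\sqrt{mk})=o(mk)$ linear conditions. Under them, $\langle Z,Z^T\rangle=0$ and
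$$|\langle Z,\Lambda\rangle|=|\langle Z,\Lambda P\rangle|\le(k/m)^{1/4}|Z||\Lambda| .$$
It follows that
$$|W|^2\ge(1-o(1))\big(\tfrac12|Z|^2+|\Lambda|^2\big),\qquad WQ_N=\tfrac12ZQ_N+\Lambda Q_N .$$
On the space of all pairs $(Z,\Lambda)$, with squared norm $\frac12|Z|^2+|\Lambda|^2$, the form $2|\frac12ZQ_N+\Lambda Q_N|^2$ has trace $\sum_i|\Pi_{l(i)}Q_N|^2+2|Q_N|^2$. This proves (3.12).

For $l\ge1$, the fraction of rows with $l(i)=l$ is $\eta(1-\eta)^{j-l}+o_P(1)$. Take the trace in Lemma 3.3(d) and use (3.11) and (3.12) to get
$$\alpha_j\le g^2+g^2\sum_{l=1}^j\eta(1-\eta)^{j-l}\alpha_{l-1}+o_P(1).$$
The sequence $a-g^2a(1-\eta+\eta g^2)^j$ satisfies this recursion with equality and no error term. By induction it bounds $\alpha_j$ up to $o_P(1)$, and (3.6) completes the proof. ∎

## 4. Comparison of the rates

In this section we translate the theorems into costs for the error of $X$.

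**Corollary 4.1.** *Fix $\kappa>1$ and $\varepsilon\in(0,1)$, and let $m\to\infty$ with $k=o(m)$. Put $\tau_\varepsilon=\frac2\lambda\ln\frac g{\kappa\varepsilon}$.*

(a) *Under Assumption 2.2, Algorithm 2 reaches $\mathrm{err}_X\le\varepsilon^2$ with high probability after $\lfloor\frac2\lambda\ln\frac\kappa\varepsilon\rfloor+2$ sweeps. For fixed $\tau<\tau_\varepsilon$, every inner-product method with at most $\tau mk$ queries has $\mathrm{err}_X>\varepsilon^2$ with high probability.*

(b) *Let $T$ be the least number of queries with which an inner-product method attains relative error $\varepsilon$ in all columns of $X$, with probability at least $1/2$, for every $B$ and every square $A$ with unit rows and $\mathrm{cond}(A)\le\kappa$. Then*
$$\tau_\varepsilon-o(1)\le\frac T{mk}\le\Big\lceil\frac{\ln(2/\varepsilon)}{\ln(1/g)}\Big\rceil .$$

*Proof.* Part (a) follows from Theorems 3.1 and 3.2, since the two error measures differ by a factor of at most $\kappa^2+o_P(1)$.

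For the lower bound in (b), take a square Wigner system with parameter $\kappa'<\kappa$ and divide each equation by its known row norm. This does not change $X_\star$. The row norms tend to one uniformly, so the new matrix has condition number at most $\kappa$ with high probability. Apply (a) and let $\kappa'\uparrow\kappa$.

For the upper bound, apply CG to each column of $MY=B$. An iteration costs $m$ queries, and after $j$ iterations the relative error of $x$ is at most $2g^j$. ∎

From $e^{\lambda/2}<(e^\lambda-1)/\lambda<e^\lambda$ we obtain
$$\ln g^{-2}<\lambda<2\ln g^{-2},$$
and $\lambda\sim8/\kappa\sim2\ln g^{-2}$ as $\kappa\to\infty$. The two bounds in (b) thus differ by a factor below two when $\varepsilon$ is small. In this regime, even the worst-case cost of $k$ systems is proportional to $k$.

A method that evaluates all $k$ residuals on each sample spends at least $\eta mk$ queries per iteration. By Theorem 3.4, its exponent per $mk$ queries on Wigner systems is at most
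$$\lambda_\eta=-\eta^{-1}\ln(1-\eta+\eta g^2)\le\ln g^{-2}<\lambda .$$
The case $\eta=1$ includes block CG. Table 4.1 evaluates these formulas; it does not report experiments.

**Table 4.1.** Decay exponents of the squared error per $mk$ inner products.

| $\kappa$ | Algorithm 2 (optimal) | Bound for $\eta=1$ | Bound for $\eta=0.1$ | Bound for $\eta=0.01$ |
|---|---|---|---|---|
| 2 | 3.47 | 2.20 | 0.931 | 0.893 |
| 10 | 0.755 | 0.401 | 0.336 | 0.331 |
| 100 | 0.0795 | 0.0400 | 0.0393 | 0.0392 |

Step 3 in the proof of Theorem 3.1 explains the factor two. Under the cyclic order, an update waits half a sweep on average before a given row sees it. Under full products or independent sampling, it waits a whole sweep on average.

## 5. Conclusions

For Wigner systems with fixed condition number and $k=o(m)$ orthonormal right-hand sides, the optimal number of inner products is $(2/\lambda+o(1))\,mk\ln(1/\varepsilon)$, as first $m\to\infty$ and then $\varepsilon\to0$. An optimal rule takes the same rows for all systems, in cyclic order, with relaxation parameter $1+g^2$.

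The result counts inner products and does not measure savings in memory traffic from sharing rows. The optimality of the cyclic order is proved only for this ensemble; without relaxation, cyclic methods can be much slower than randomized ones on other matrices [21]. The exact worst-case constant in Corollary 4.1(b) remains open, and so does the optimal rate for tall Gaussian matrices.
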